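# The cost of a data source in multi-source non-paranormal graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential networks are often learned from several datasets that share a latent correlation matrix but carry their own unknown monotone transformations. We determine how many observations each such source costs. For detecting a small change in the precision matrix, a source of size $m$ is worth $m-\kappa\log\log m+O(1)$ observations, with $\kappa$ explicit. The remainder is uniform in the dimension and in the change, provided that the spectrum of the correlation matrix stays away from zero and infinity. For a fixed model we also find the constant term: up to $o(1)$, the lost information is a sum of explicit contributions from the first $2\log m$ Hermite modes of the transformations. Normal scores attain the optimum up to a bounded number of observations per source. The sum of the effective sizes determines the best power that any two-class test can guarantee, whether or not it uses ranks.

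## 1. Introduction

The differences between the interaction networks of two populations are often subtle, and one laboratory may not have enough samples to see them. Pooling laboratories is then attractive, although each measures the variables on its own scale. Nikahd and Motahari [1] describe this situation by non-paranormal models with a common correlation matrix and source-specific transformations. They average Kendall's tau across sources, insert the result in the D-trace estimator of [2], and obtain error bounds that involve only the total sample sizes. In their simulations, four sources of size 200 perform about as well as one of size 800.

Yet every source brings $d$ new unknown functions, and a source of size one is worthless. *How many observations does a source cost?*

Three lines of work bear on this question. The first concerns efficiency for one source in fixed dimension. Klaassen and Wellner [4] found the bivariate information bound. Hoff, Niu and Wellner [5] proved that the rank likelihood has the same first-order behaviour as a Gaussian likelihood with unknown variances, and Segers, van den Akker and Werker [6] constructed efficient estimators. First-order theory cannot see a loss of $o(m)$ observations.

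The second line concerns deficiency [7]. Albers, Bickel and van Zwet [8] and Bickel and van Zwet [9] showed that normal scores tests for location lose a number of observations of order $\log\log m$. Their expansions are taken around hypotheses under which the ranks are independent of the order statistics. In a graphical model, this independence is available at the empty graph. For a general baseline, the rank likelihood is a Gaussian integral over a cone in $\mathbb R^{md}$.

The third line studies the error of normal scores [10, 11]. Recently Zhao [12] proved that the normal scores correlation matrix is entrywise within $O((\log d+\log\log m)/m)$ of the latent sample correlation matrix, and identified a bias of order $\log\log m/m$. A bias can be corrected, so this does not say how much information the ranks lose.

In this paper we compute that loss for an arbitrary baseline. In terms of dimension, Theorem 2.1 determines it within a bounded number of observations, for all $m$ and $d$ and without sparsity. In terms of precision, Theorem 2.2 adds the next two terms to the first-order information of [4, 5, 6]. In terms of applications, Theorem 2.3 turns the result into a power bound for comparing two multi-source collections.

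Section 2 gives the model and the theorems, Section 3 evaluates two examples, and Section 4 concludes. All proofs are in the appendices.

### 1.1. Notations

The standard normal density and distribution function are $\phi$ and $\Phi$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, and $\gamma$ is Euler's constant. A data matrix $Z$ has rows $Z_i$ and columns $Z^j$. Entrywise products and powers are written $A\circ B$ and $A^{\circ k}$, with $A^{\circ0}$ the all-ones matrix. We use $|\cdot|$ for a Euclidean or Hilbert norm and put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Constants $C$ depend only on the spectral bound $K$ introduced below.

## 2. Material and methods

### 2.1. Non-paranormal graphical models

We write $\mathbf x\sim\mathrm{NPN}(\mathbf 0,\Sigma,\mathbf f)$ if $(f_j(x_j))_{j\le d}\sim N(0,\Sigma)$ for increasing bijections $f_j$ of $\mathbb R$ [3]. The graph is the support of $\Omega=\Sigma^{-1}$. A *source* is an i.i.d. sample from this law. A *heterogeneous collection* consists of $N$ independent sources with a common $\Sigma$, unrelated transformations, and sizes $m_1,\dots,m_N\ge2$ with sum $n$.

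For one source, let $Z$ be the latent $m\times d$ Gaussian matrix and $R$ the matrix of ranks within its columns. The matrix $R$ is observed, and its law does not involve $\mathbf f$. Put
$$\Pi=\mathbb E(\,\cdot\mid R),\qquad \hat Z_{ij}=\Phi^{-1}\{R_{ij}/(m+1)\}.$$

### 2.2. Problem setting

Let $\Sigma$ be a correlation matrix with eigenvalues in $[1/K,K]$, where $K\ge2$. Let $\Delta$ be a symmetric matrix, the direction of the differential network. Denote by $\mathcal I_m$ the Fisher information about $t$ contained in $R$, at $t=0$, when the latent precision matrix is $\Omega-t\Delta$. The score of $R$ is $\Pi S_\Delta$, where
$$S_\Delta=\tfrac12\sum_i\{Z_i^\top\Delta Z_i-\operatorname{tr}(\Delta\Sigma)\}.$$

Rescaling the variables leaves $R$ unchanged, so $\Pi S_{D\Omega+\Omega D}=0$ for diagonal $D$. As in [5], we remove this component by choosing $D$ so that
$$A=\Delta-D\Omega-\Omega D\quad\text{satisfies}\quad\operatorname{diag}(A\Sigma)=0.$$
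This is a linear system for the diagonal of $D$, with the positive definite matrix $I+\Omega\circ\Sigma$. We assume $A\ne0$, since otherwise $\mathcal I_m=0$. Define
$$B=A\Sigma,\qquad G=A\Sigma A,\qquad \mathcal I=\tfrac12\operatorname{tr}(G\Sigma),\qquad \kappa=\frac{\operatorname{tr}G}{\mathcal I}\in\Big[\frac2K,2K\Big],$$
$$S=\tfrac12\sum_iZ_i^\top AZ_i,\qquad T=\tfrac12\sum_i\hat Z_i^\top A\hat Z_i.$$
Then $\mathcal I_m=\operatorname{Var}(\Pi S)$ and $\operatorname{Var}S=m\mathcal I$. The number $\mathcal I$ is the efficient information per observation of [5, 6]. We call $\mathcal I_m/\mathcal I$ the *effective size* of the source.

### 2.3. Information in one source

**Theorem 2.1.** *For all $m,d\ge2$, we have $\mathcal I_m\le(m-1)\mathcal I$ and*
$$\Big|\frac{\mathcal I_m}{\mathcal I}-(m-\kappa\log\log m)\Big|\le C,\qquad \operatorname{Var}(\Pi S-T)\le C\,\mathcal I.$$

See Appendix B for the proof. The cost does not grow with the number of unknown transformations, even when $d\gg m$.

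To describe the constant term, define for $k\ge0$
$$\Lambda_k=kI+\Omega\circ\Sigma^{\circ k},\qquad A_k=A\circ\Sigma^{\circ k},\qquad V_k=G\circ\Sigma^{\circ k}+k\,B\circ B^\top\circ\Sigma^{\circ(k-1)},$$
with $V_0=G$, and
$$\ell_k=\operatorname{tr}(\Lambda_k^{-1}V_k)-\tfrac12\operatorname{tr}\{(\Lambda_k^{-1}A_k)^2\}.$$

**Theorem 2.2.** *The numbers $\ell_k$ are nonnegative. For fixed $\Sigma$ and $\Delta$, as $m\to\infty$,*
$$\mathcal I_m=m\,\mathcal I-\sum_{0\le k<2\log m}\ell_k+o(1).$$

See Appendix C for the proof.

**Remark 1.** The term $\ell_k$ comes from perturbing the $d$ transformations in the direction $h_k$. Unknown locations cost $\ell_0=\mathcal I$, which is one observation. Since $k\ell_k\to\operatorname{tr}G$, the iterated logarithm is a harmonic series cut off at $2\log m$.

### 2.4. Comparing two heterogeneous collections

Consider two collections, each with source sizes $m_1,\dots,m_N$. The null hypothesis is that their nonsingular correlation matrices are equal, with all transformations arbitrary. Under the alternative, the latent precision matrices are $\Omega\pm\Delta/(2\sqrt n)$, so the differential network is $\Delta/\sqrt n$. Fix $\alpha\in(0,1)$. Let $\beta_n$ be the supremum, over all level-$\alpha$ tests based on the full data, of the infimum of the power over the transformations.

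**Theorem 2.3.** *Let $n\to\infty$ with $\max_sm_s/n\to0$. Allow $d$, $\Sigma$ and $\Delta$ to vary with $n$, with $K$ fixed and $\|\Delta\|_F\le K$. Then*
$$\beta_n=\Phi\Big(\Phi^{-1}(\alpha)+\Big\{\frac1{2n}\sum_{s=1}^N\mathcal I_{m_s}\Big\}^{1/2}\Big)+o(1).$$

See Appendix D for the proof.

**Remark 2.** Put $n_{\rm eff}=\sum_s\mathcal I_{m_s}/\mathcal I$. Theorem 2.1 and Jensen's inequality give
$$N\le n-n_{\rm eff}\le CN\log\log(16n/N).$$
Hence $n_{\rm eff}/n\to1$ if and only if the average source size tends to infinity, whatever the dimension. For many sources of a fixed size $m$, the best attainable efficiency is exactly $\mathcal I_m/(m\mathcal I)$.

**Remark 3.** The sum of $T$ over the sources is a linear function of the pooled Gram matrix of normal scores. Its efficacy, the squared derivative of its mean divided by its variance, is the squared norm of the projection of the rank score on the centred statistic. By Theorem 2.1 this is at least $(n_{\rm eff}-CN)\mathcal I$. Computing the rank likelihood can therefore gain only a bounded number of observations per source.

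## 3. Results

We evaluate the expansion in two settings.

### 3.1. Two variables

Let $d=2$, with correlation $\rho$. We may normalize $A$ so that both off-diagonal entries of $B$ equal one. Then $\mathcal I=1$ and $G=\Omega$, so a source costs
$$\frac{2}{1-\rho^2}\log\log m+O(1)$$
observations. All the matrices have eigenvectors $(1,\pm1)^\top$, which gives
$$\ell_k=\sum_\pm\bigg\{\frac{1\mp\rho^{k+1}\pm k\rho^{k-1}(1-\rho^2)}{k(1-\rho^2)+1\mp\rho^{k+1}}-\frac12\Big(\frac{\rho\mp\rho^k}{k(1-\rho^2)+1\mp\rho^{k+1}}\Big)^2\bigg\}.$$
In particular $\ell_0=1$ and $\ell_1=1+\rho^2/2$.

### 3.2. Empty baseline graph

If $\Sigma=I$, then $\ell_k=2\mathcal I/(k+1)$ for $k\ge1$, and
$$\mathcal I_m/\mathcal I=m-2\log(2\log m)-2\gamma+1+o(1).$$
This case provides a check, because here $\mathcal I_m/\mathcal I=(m-\sigma_m^2)^2/(m-1)$ exactly, where $\sigma_m^2$ is the sum of the variances of the normal order statistics. The classical expansion $\sigma_m^2=\log(2\log m)+\gamma+o(1)$ [9] gives the same answer.

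If the $o(1)$ term is dropped, four sources of size 200 are worth about 780 observations, against about 795 for one source of size 800. At this baseline Kendall's tau has efficacy $18m(m-1)/\{\pi^2(2m+5)\}$ for a single correlation, so it extracts about 717 from the four sources. Here the choice of statistic costs more than the heterogeneity does.

## 4. Conclusions

Each source costs $\kappa\log\log m+O(1)$ observations, uniformly in the dimension. No test avoids this cost, and normal scores add only a bounded amount to it. The constant term is proved for a fixed model, and we do not claim that its $o(1)$ error is uniform in $d$. The results concern local information and power. Second-order thresholds for exact support recovery are a separate question.

## Appendix A. Auxiliary lemmas

In Appendices A–C we normalize $\|A\|_F=1$ and write $g=\operatorname{tr}G$. Then $g$, $\mathcal I$ and $\|B\|_F$ lie in $[1/C,C]$. The letters $z,z',\zeta$ denote independent $N(0,\Sigma)$ vectors. Both $(Az)_j$ and $((\Omega-I)z)_j$ are independent of $z_j$.

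Put $\rho_*=1-1/K$. We have $|\Sigma_{jl}|\le\rho_*$ for $j\ne l$, and $\sum_l\Sigma_{jl}^2\le K$. Bounding row sums when $k\ge1$ gives
$$\|\Sigma^{\circ(k+1)}-I\|_{\rm op}\le2K\rho_*^k\qquad(k\ge0).\tag{1}$$

We use the spectral gap of the Gaussian Gibbs sampler (see [13]). If $X_j$ does not depend on the column $Z^j$, then
$$\mathbb E|X-\mathbb EX|^2\le K^2\sum_j\mathbb E|X-X_j|^2.\tag{2}$$
To verify this, let $P_j$ be the projection, in the linear span of the entries of $Z$, onto the span of the other columns. The range of $I-P_j$ has the orthonormal basis $(\Omega Z_i)_j/\sqrt{\Omega_{jj}}$, $i\le m$. The Gram matrix of all these $md$ vectors is at least $K^{-2}I$, so $\sum_j(I-P_j)\succeq K^{-2}I$. On the $k$th Wiener chaos, $k\ge1$, conditioning on the other columns acts as $P_j^{\otimes k}\preceq P_j\otimes I^{\otimes(k-1)}$. Summing over $j$ and $k$ proves (2). The Hilbert-valued case follows coordinatewise.

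Call a family of Hilbert-valued variables $F_j=F_j(Z^j)$ *of size $M$* if $\|F_j\|_4\le M$ and $|\sum_jc_j\mathbb EF_j|\le KM|c|$ for all $c\in\mathbb R^d$. The second condition is automatic for centred families.

**Lemma A.1.**

*(a) If $(F_j)$ and $(F'_j)$ have sizes $M$ and $M'$, then $\operatorname{Var}\sum_{j,l}A_{jl}\langle F_j,F'_l\rangle\le CM^2M'^2$.*

*(b) If $F:\mathbb R^m\to\mathbb R^m$ and $\mathbb EF(Z^1)=0$, then $\|\sum_j\langle(ZA)^j,F(Z^j)\rangle\|_2\le C\|F(Z^1)\|_2$.*

*Proof.* (a) Take $M=M'=1$. Let $Y=\sum_jc_jF_j$ with $|c|=1$. By (2), $\mathbb E|Y|^2\le2K^2$. Apply (2) again with $X=|Y|^2$ and $X_j=|Y-c_jF_j|^2$. This gives
$$\|Y\|_4^4\le4K^4+K^2(8\|Y\|_4^2+2),$$
so $\|Y\|_4\le C$. By Hölder's inequality, the terms of the double sum that involve the index $j$ have a sum with squared $L^2$ norm at most $C\sum_lA_{jl}^2$. A third application of (2) finishes the proof.

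(b) By density we may assume that $F$ is a polynomial. Let $X_j=\langle(ZA)^j,F(Z^j)\rangle$. Since $B_{jj}=0$, two Gaussian integrations by parts give
$$\mathbb EX_jX_l=G_{jl}\,\mathbb E\langle F(Z^j),F(Z^l)\rangle+B_{jl}B_{lj}\,\mathbb E\operatorname{tr}\{\nabla F(Z^j)\nabla F(Z^l)\}.\tag{3}$$
Let $\pi_k$ be the squared norm of the $k$th chaos component of $F$, so that $\pi_0=0$. The first terms sum to $\sum_k\pi_k\operatorname{tr}(G\Sigma^{\circ k})\le C\sum_k\pi_k$, by (1). The second terms vanish for $j=l$. Their sum is at most $\|B\|_F^2\sum_kk\rho_*^{k-1}\pi_k\le C\sum_k\pi_k$. ∎

From now on $m$ is larger than an absolute constant. Put
$$a=\sqrt{2\log m}-1,\qquad b=1/\phi(a),$$
so that $b/m\le Ce^{-a}$ and $\int_{-a}^a1/\phi\le Cb$. Choose a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[1-a,a-1]$, vanishes outside $[-a,a]$, and has $|\chi'|\le2$. Define
$$\psi(x,y)=\chi(x)\frac{\Phi(x)-\mathbf 1\{y\le x\}}{\phi(x)}.$$
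With independent standard normal arguments, let $s_1(x)=\mathbb E_y\psi^2$, $s_2(y)=\mathbb E_x\psi^2$ and $v=\mathbb E\psi^2$. We have $|\psi|\le b$, $s_1=\chi^2\Phi(1-\Phi)/\phi^2\le Cb$ and $s_2\le Cb$. Hence
$$\mathbb E\psi^4\le b^2v,\qquad\mathbb Es_1^2+\mathbb Es_2^2\le Cbv.\tag{4}$$

The value of $v$ is classical (compare [11, Remark 2]). Write $\Phi(x)\{1-\Phi(x)\}$ as the integral, over correlations $s\in(0,1)$, of the bivariate normal density at $(x,x)$. For $X\sim N(0,1)$ this gives
$$\int_{-a}^a\frac{\Phi(1-\Phi)}\phi=\int_0^1\mathbb P\Big(X^2\le a^2\frac{1-s}{1+s}\Big)\frac{ds}{1-s}=\mathbb E\log_+\frac{a^2+X^2}{2X^2}.$$
Since $\mathbb E\log(2X^2)=-\gamma$, and $v$ lies between the integrals for $a-1$ and $a$,
$$v=\log(2\log m)+\gamma+o(1).\tag{5}$$

For $X\sim N(0,I_m)$, let $e(X)$ be $X$ minus its vector of normal scores, and let $\tilde e_i(X)=m^{-1}\sum_{i'\ne i}\psi(X_i,X_{i'})$. Both vectors are centred.

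**Lemma A.2.** *We have $\|e\|_4^2\le C\log a$ and $\|e-\tilde e\|_4^2\le C/a$.*

*Proof.* Let the subscript $(r)$ denote the coordinate at which $X$ has rank $r$. By Minkowski's inequality it suffices to sum the squared $L^4$ norms of these coordinates. By symmetry take $r\le(m+1)/2$. Put
$$u=r/(m+1),\qquad L_r=\log(1/u),\qquad Y=\Phi(X_{(r)})\sim\mathrm{Beta}(r,m+1-r),$$
and $J=\phi\circ\Phi^{-1}$. Then $J(u)\ge u\sqrt{L_r}/C$, and
$$e_{(r)}=\int_u^Y\frac{dx}{J(x)},\qquad\tilde e_{(r)}=\chi(X_{(r)})\,\frac{Y-u+(1-Y-u)/m}{J(Y)}.$$
The function $J$ is concave and vanishes at 0 and 1. Therefore $J(u)/J(x)$ lies between $u/x$ and $(1-u)/(1-x)$.

For $r<64$, it follows that
$$J(u)|e_{(r)}|\le u\Big|\log\frac Yu\Big|+\Big|\log\frac{1-Y}{1-u}\Big|,$$
and the right side has $L^4$ norm at most $C/m$. Also $|\tilde e_{(r)}|\le b(Y+r/m)$. These ranks contribute at most $C/a^2$ to both sums.

For $r\ge64$, beta moments give $\|Y-u\|_{32}\le C\sqrt r/m$ and $\|1/\{Y(1-Y)\}\|_{32}\le Cm/r$. Thus $\eta=|Y-u|/\{Y(1-Y)\}$ satisfies $\|\eta\|_{16}\le C/\sqrt r$. For $x$ between $u$ and $Y$ we have $|J(u)/J(x)-1|\le\eta$. Consequently
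$$\|e_{(r)}\|_8^2\le\frac C{rL_r},\qquad\|\chi(X_{(r)})e_{(r)}-\tilde e_{(r)}\|_4^2\le\frac{\|2\eta|Y-u|+(1+\eta)/m\|_4^2}{J(u)^2}\le\frac C{r^2L_r}.$$
The first bounds sum to at most $C\log a$, and the second to at most $C/a^2$.

It remains to bound $\{1-\chi(X_{(r)})\}e_{(r)}$. If $|\Phi^{-1}(u)|\le a-2$, this variable vanishes unless $|e_{(r)}|\ge1$, so its absolute value is at most $e_{(r)}^2$. These ranks contribute at most $C\sum_r(rL_r)^{-2}\le C/a^2$. For the other ranks, $L_r\ge(a-2)^2/2$ and $r\le e^{3a}$, so their bounds $C/(rL_r)$ sum to at most $C/a$. ∎

The last lemma takes the place of the independence between ranks and order statistics. A *cell* is the set of matrices with a given rank matrix.

**Lemma A.3.** *Let $u:\mathbb R^{m\times d}\to\mathbb R^{m\times d}$ be $C^1$ on the closure of each cell, with $u$ and $\nabla u$ of polynomial growth. Suppose that $u_{ij}=u_{i'j}$ whenever $Z_{ij}=Z_{i'j}$. Then $\Pi\,\delta u=0$, where*
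$$\delta u=\sum_{i,j}\Big\{u_{ij}(\Omega Z_i)_j-\frac{\partial u_{ij}}{\partial Z_{ij}}\Big\}.$$

*Proof.* If $\varphi$ is the density of $Z$, then $\varphi\,\delta u=-\operatorname{div}(\varphi u)$. A cell is a polyhedral cone whose facets lie in hyperplanes $Z_{ij}=Z_{i'j}$, and $u$ is tangent to these. The integral over each cell vanishes by the divergence theorem. ∎

## Appendix B. Proof of Theorem 2.1

Let $\bar Z$ be the mean row, and write
$$S=\tfrac12\sum_i(Z_i-\bar Z)^\top A(Z_i-\bar Z)+\tfrac m2\bar Z^\top A\bar Z.$$
The last term is centred and independent of $R$, and the first has variance $(m-1)\mathcal I$. Hence $\mathcal I_m\le(m-1)\mathcal I$. For bounded $m$, the other claims follow from this and Lemma A.1(a), so let $m$ be large.

Since $T$ is a function of $R$,
$$m\mathcal I-\mathcal I_m=\operatorname{Var}(S-T)-\operatorname{Var}(\Pi S-T).\tag{6}$$

A *kernel* will be a square-integrable function $h(z,z')$ with mean zero in each argument. Put
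$$h^*(z,z')=h(z',z),\qquad[h]=\|h\|_2^2+\langle h,h^*\rangle,\qquad U(h)=\frac1m\sum_{i\ne i'}h(Z_i,Z_{i'}).$$
Then $\mathbb EU(h)=0$ and $\mathbb EU(h)^2=(1-1/m)[h]$.

**Step 1: approximation of $S-T$.** Let $\Psi(\zeta,z)=(\psi(\zeta_j,z_j))_{j\le d}$ and $F(\zeta;z,z')=\Psi(\zeta,z)^\top A\Psi(\zeta,z')$. Define the kernels
$$f(z,z')=(Az)^\top\Psi(z,z'),\qquad p(z,z')=\mathbb E_\zeta F(\zeta;z,z').$$
We claim that
$$\operatorname{Var}\{S-T-U(f-p/2)\}\le C(\log a)/a.\tag{7}$$
As in [5],
$$S-T=\sum_j\langle(ZA)^j,e(Z^j)\rangle-\tfrac12\sum_{j,l}A_{jl}\langle e(Z^j),e(Z^l)\rangle.$$
Replace $e$ by $\tilde e$. The change has variance at most $C(\log a)/a$. This follows from Lemma A.2, using Lemma A.1(b) for $e-\tilde e$ and Lemma A.1(a) for the families $e-\tilde e$ and $e+\tilde e$.

The first sum becomes $U(f)$. The double sum becomes
$$\frac1{m^2}\sum_{i\ne i'}F_0(Z_i,Z_{i'})+\frac1{m^2}\sum_{i,i',i''\text{ distinct}}\{F(Z_i;Z_{i'},Z_{i''})-p(Z_{i'},Z_{i''})\}+\Big(1-\frac2m\Big)U(p),\tag{8}$$
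where $F_0(\zeta,z)=F(\zeta;z,z)$.

By Hoeffding's decomposition, the first term of (8) has variance at most
$$C\{m^{-2}\operatorname{Var}F_0+m^{-1}\operatorname{Var}\mathbb E_\zeta F_0+m^{-1}\operatorname{Var}\mathbb E_zF_0\}.$$
Lemma A.1(a) applies to each of these three variances. Regard $\psi(\zeta_j,z_j)$ in turn as a scalar, as an element of $L^2(d\mathbb P_\zeta)$ depending on $z_j$, and as an element of $L^2(d\mathbb P_z)$ depending on $\zeta_j$. The first two families are centred. In the third, the $j$th mean is a centred function of $z_j$ with squared norm at most $v$, so (2) gives the required condition on the means. By (4), the three variances are at most $Cb^2v$, $Cbv$ and $Cbv$.

The summands in the second term of (8) have mean zero in each argument, so that term has variance at most $6\,\mathbb EF^2/m$. By (2), the matrix $M=\operatorname{Cov}_z\Psi(\zeta,z)$ satisfies $M\preceq K^2\operatorname{diag}(s_1(\zeta_j))$. Hence
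$$\mathbb EF^2=\mathbb E\operatorname{tr}(AMAM)\le K^4\sum_{j,l}A_{jl}^2\,\mathbb Es_1(\zeta_j)s_1(\zeta_l)\le Cbv.$$
Also $\|p\|_2^2\le\mathbb EF^2$. Thus (8) minus $U(p)$ has variance at most $Cbv/m\le Ce^{-a}\log a$. This proves (7).

**Step 2: conditioning on the ranks.** Define
$$H(x,y)=\chi(x)\frac{\Phi(x\wedge y)\{1-\Phi(x\vee y)\}}{\phi(x)\phi(y)},\qquad w(z,z')=\sum_j(Az)_jH(z_j,z'_j)((\Omega-I)z')_j.$$
The function $H$ is bounded and continuous, and $yH-\partial_yH=\psi$ for $y\ne x$. The field
$$u_{ij}=\frac1m\sum_{i'=1}^m(AZ_{i'})_jH(Z_{i'j},Z_{ij})$$
satisfies the conditions of Lemma A.3. Separating the terms with $i'=i$ gives
$$\delta u=U(f+w)+\frac1m\sum_i\{\omega(Z_i)^\top\Omega Z_i-\operatorname{div}\omega(Z_i)\},\qquad\omega_j(z)=(Az)_jH(z_j,z_j).$$
By integration by parts, the last summands are centred with variance $\mathbb E\,\omega^\top\Omega\omega+\mathbb E\operatorname{tr}\{(\nabla\omega)^2\}$. The function $H(x,x)$ and its derivative are bounded by $C\mathbf 1\{|x|\le a\}/\phi(x)$, by Mills' inequality. So this variance is at most $Cb$, and $\|\Pi U(f+w)\|_2^2\le Cb/m$. Together with (7), this yields
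$$\operatorname{Var}\{\Pi S-T+\Pi U(w+p/2)\}\le C(\log a)/a.\tag{9}$$

**Step 3: Hermite expansions.** The Hermite basis diagonalizes the normal quantile process, as in [10]. Integration by parts in $y$ gives
$$\psi(x,y)=\chi(x)\sum_{k\ge0}\frac{h_k(x)h_{k+1}(y)}{\sqrt{k+1}},\qquad H(x,y)=\chi(x)\sum_{k\ge0}\frac{h_k(x)h_k(y)}{k+1}.$$
Define vectors in the $(k+1)$st chaos of $z$ by
$$\theta_{kj}=\frac{h_{k+1}(z_j)}{\sqrt{k+1}},\quad y_{kj}=(Az)_jh_k(z_j),\quad\xi_{kj}=((\Omega-I)z)_jh_k(z_j),\quad\nu_k=\xi_k+(k+1)\theta_k.$$
Then $\nu_{kj}=(\Omega z)_jh_k(z_j)-h_k'(z_j)$. These are the nuisance scores of [4, 6] in the Hermite basis. For every polynomial $P$,
$$\mathbb E\,P\nu_{kj}=\mathbb E\,h_k(z_j)\,\partial_jP.\tag{10}$$
Recall that $\mathbb Eh_k(z_j)h_k(z_l)=\Sigma_{jl}^k$ and $xh_k'-h_k''=kh_k$. Together with (3), (10) and integration by parts, these give
$$\begin{gathered}\mathbb E\theta_k\theta_k^\top=\frac{\Sigma^{\circ(k+1)}}{k+1},\qquad\mathbb Ey_ky_k^\top=V_k,\qquad\mathbb Ey_k\theta_k^\top=B_k:=B\circ\Sigma^{\circ k},\\ \mathbb E\nu_k\nu_k^\top=\Lambda_k,\qquad\mathbb E\theta_k\nu_k^\top=I,\qquad\mathbb Ey_k\nu_k^\top=A_k.\end{gathered}\tag{11}$$
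In particular $\operatorname{tr}V_k=g$ and $\|B_k\|_F\le C\rho_*^k$. Moreover,
$$\mathbb E\xi_k\xi_k^\top=\Omega\circ\Sigma^{\circ k}-I+(k+1)(\Sigma^{\circ(k+1)}-I)$$
has operator norm at most $C$, by (1) and the Schur product theorem.

Put $\chi_{rk}=\mathbb E(\chi h_rh_k)(z_1)$ and $A^{rk}_{jl}=A_{jl}\,\mathbb E(\chi h_r)(z_j)(\chi h_k)(z_l)$. The two expectations are the matrix entries of the self-adjoint contractions $\chi$ and $\chi\mathcal M\chi$, where $\mathcal Mh_k=\Sigma_{jl}^kh_k$. Both arrays are therefore symmetric in $r,k$, and
$$\sum_k\chi_{rk}^2\le1,\qquad\sum_k\|A^{rk}\|_F^2\le1.\tag{12}$$
We have the orthogonal expansions
$$f=\sum_{r,k}\chi_{rk}\,y_r(z)^\top\theta_k(z'),\quad w=\sum_{r,k}\frac{\chi_{rk}}{k+1}\,y_r(z)^\top\xi_k(z'),\quad p=\sum_{r,k}\theta_r(z)^\top A^{rk}\theta_k(z').$$
They imply
$$\|w\|_2^2\le C\sum_{r,k}\frac{\chi_{rk}^2}{(k+1)^2}\le C,\qquad\|p\|_2^2\le C\sum_{r,k}\frac{\|A^{rk}\|_F^2}{(r+1)(k+1)}\le C\sum_{r,k}\frac{\|A^{rk}\|_F^2}{(k+1)^2}\le C.\tag{13}$$
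Since $v=\sum_{r,k}\chi_{rk}^2/(k+1)$, they also imply
$$\begin{aligned}\|f\|_2^2-gv&=\sum_{r,k}\frac{\chi_{rk}^2}{k+1}\operatorname{tr}\{V_r(\Sigma^{\circ(k+1)}-I)\},\\ \langle f,f^*\rangle&=\sum_{r,k}\chi_{rk}^2\operatorname{tr}(B_rB_k),\\ \langle f,p\rangle&=\sum_{r,k}\frac{\chi_{rk}}{k+1}\operatorname{tr}(B_rA^{rk}\Sigma^{\circ(k+1)}).\end{aligned}\tag{14}$$
By (1) and (12), the absolute sum over $r$ in the first line is at most $C\rho_*^k$. By (12) and the Cauchy–Schwarz inequality, the absolute sums over $k$ in the other two lines are at most $C\rho_*^r$. As $p^*=p$,
$$[f-p/2]=\|f\|_2^2+\langle f,f^*\rangle-2\langle f,p\rangle+\tfrac12\|p\|_2^2,$$
and therefore $|[f-p/2]-gv|\le C$.

**Step 4: conclusion.** By (9) and (13), $\operatorname{Var}(\Pi S-T)\le C$. By (7) and $[f-p/2]\le C\log a$,
$$|\operatorname{Var}(S-T)-[f-p/2]|\le C(\log a)/\sqrt a.\tag{15}$$
Now (5) and (6) give $|m\mathcal I-\mathcal I_m-g\log\log m|\le C$. Dividing by $\mathcal I\ge1/C$ completes the proof. ∎

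## Appendix C. Proof of Theorem 2.2

Here $\Sigma$ and $A$ are fixed. For a kernel $h$, let $h^\perp$ be its projection, in both arguments, on the orthogonal complement of all the $\nu_{kj}$.

**Lemma C.1.** *For every fixed kernel $h$, $\|\Pi U(h)-U(h^\perp)\|_2\to0$.*

*Proof.* Since $\|U(h)\|_2^2\le2\|h\|_2^2$, it suffices by density to consider $h=P_1(z)P_2(z')$ with centred polynomials $P_1,P_2$. Each such polynomial is a finite combination of the $\nu_{kj}$ plus a polynomial orthogonal to all of them. Since $U(h)=U(h^*)$, two cases remain. Write $\mathbb GP=m^{-1/2}\sum_iP(Z_i)$. In $L^2$,
$$U(h)=\mathbb GP_1\,\mathbb GP_2-\mathbb EP_1P_2+o(1).$$

Suppose first that $P_2=\nu_{kj}$. Apply Lemma A.3 to the field with $u_{ij}=m^{-1/2}h_k(Z_{ij})\,\mathbb GP_1$ in column $j$ and zero elsewhere. We have
$$\delta u=\mathbb GP_1\,\mathbb G\nu_{kj}-\frac1m\sum_ih_k(Z_{ij})\,\partial_jP_1(Z_i),$$
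which equals $U(h)+o(1)$ in $L^2$ by (10). Hence $\Pi U(h)\to0$, as required.

Suppose next that both polynomials are orthogonal to every $\nu_{kj}$, and let $P$ be either of them. By (10), $\mathbb E(\partial_jP\mid z_j)=0$. Taylor's formula gives
$$\sum_i\{P(Z_i)-P(\hat Z_i)\}=\sum_j\sum_ie_i(Z^j)\,\partial_jP(Z_i)+\mathrm{rem}.$$
The remainder is bounded by $\sum_j|e(Z^j)|^2$ times a polynomial in $\max_{i,j}(|Z_{ij}|+|\hat Z_{ij}|)$. Conditionally on $Z^j$, the inner sum has independent centred terms, and its conditional variance obeys a bound of the same form. By Lemma A.2, the $L^1$ norm of the right side is at most a power of $\log m$.

Thus $\mathbb GP$ is within $o(1)$ of a function of $R$ in $L^1$, so $\mathbb GP-\Pi\mathbb GP\to0$ in $L^1$. This difference is bounded in $L^8$, so it also tends to zero in $L^4$. Consequently $U(h)$ is within $o(1)$ of a function of $R$ in $L^2$, and $\Pi U(h)-U(h)\to0$. ∎

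As $m\to\infty$, multiplication by $\chi$ converges strongly to the identity. For each $r$, the sequences $(\chi_{rk})_k$ and $(A^{rk})_k$ therefore converge in $\ell^2$ to $(\mathbf 1\{k=r\})_k$ and $(\mathbf 1\{k=r\}A_r)_k$. Put
$$q_k(z,z')=y_k(z)^\top\theta_k(z')-\tfrac12\theta_k(z)^\top A_k\theta_k(z').$$
Apply (13) to the differences between the coefficients and their limits. By dominated convergence, $w$ and $p$ converge in $L^2$, and
$$w+p/2\to\sum_k\Big\{\frac{y_k(z)^\top\nu_k(z')}{k+1}-q_k\Big\}.$$
So (9) and Lemma C.1 give $\operatorname{Var}(\Pi S-T)\to\sum_k[q_k^\perp]<\infty$. Dominated convergence in (14) gives
$$[f-p/2]-gv\to\sum_k\Big([q_k]-\frac g{k+1}\Big),$$
and this series converges absolutely. By (6) and (15),
$$m\mathcal I-\mathcal I_m=gv+\sum_k\Big([q_k]-[q_k^\perp]-\frac g{k+1}\Big)+o(1).\tag{16}$$

To evaluate the terms, let $(y,\theta,\nu)$ be a centred *Gaussian* vector with the covariances (11). Then $[q_k]=\operatorname{Var}(y^\top\theta-\frac12\theta^\top A_k\theta)$. Put
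$$\vartheta=\Lambda_k^{-1}\nu,\qquad\bar\theta=\theta-\vartheta,\qquad\bar y=y-A_k\vartheta.$$
By (11), $(\bar y,\bar\theta)$ is independent of $\vartheta$, and
$$y^\top\theta-\tfrac12\theta^\top A_k\theta=\big(\bar y^\top\bar\theta-\tfrac12\bar\theta^\top A_k\bar\theta\big)+\bar y^\top\vartheta+\tfrac12\vartheta^\top A_k\vartheta.$$
The three terms on the right are uncorrelated. Their variances are
$$[q_k^\perp],\qquad\operatorname{tr}\{(V_k-A_k\Lambda_k^{-1}A_k)\Lambda_k^{-1}\},\qquad\tfrac12\operatorname{tr}\{(\Lambda_k^{-1}A_k)^2\}.$$
Hence $[q_k]-[q_k^\perp]=\ell_k\ge0$. Finally, (5) says that $v=\sum_{0\le k<2\log m}1/(k+1)+o(1)$. Substituting in (16) proves the theorem. ∎

## Appendix D. Proof of Theorem 2.3

We first reduce to ranks. The use of Ramsey's theorem to make a procedure order invariant goes back at least to [14]; see also [15].

**Lemma D.1.** *For every test $\tau$ there is a test $\tau^*$, depending only on the within-source ranks, such that*
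$$\inf_{\mathbf f}\mathbb E\tau\le\mathbb E\tau^*\le\sup_{\mathbf f}\mathbb E\tau$$
*for every pair of nonsingular correlation matrices.*

*Proof.* The data have $q=2nd$ entries. For $x\in\mathbb N^q$, let $\bar\tau(x)$ be the average of $\tau$ over $x+[0,1]^q$. Colour each $q$-subset of $\mathbb N$ by the list of values of $\bar\tau$ on its $q!$ arrangements, rounded down to multiples of $\varepsilon$. Ramsey's theorem gives an infinite set on which the colour is constant.

Assign consecutive blocks of $M$ elements of this set to the $2Nd$ columns, in a fixed order. Give each column the uniform margin on the union of the intervals $[x,x+1]$ with $x$ in its block. Replace the joint density of the $q$ latent uniform variables by its averages over cubes of side $1/M$. This changes it by $o(1)$ in $L^1$ as $M\to\infty$. It leaves the law of the integer parts of the data unchanged, and makes the fractional parts jointly uniform and independent of them. Thus $\mathbb E\tau$ is within $o(1)$ of the mean of $\bar\tau$ at the integer parts.

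With probability tending to one the integer parts are distinct. Their ordering is then a fixed function of the ranks. The common colour therefore defines a rank test $\tau_\varepsilon$, independent of $M$ and of the correlation matrices, with $|\mathbb E\tau-\mathbb E\tau_\varepsilon|\le\varepsilon+o(1)$.

Mixing each margin with a normal law of vanishing weight makes the transformations increasing bijections. By Scheffé's lemma this changes $\mathbb E\tau$ arbitrarily little. Rank tests form a compact finite-dimensional set, so we may take for $\tau^*$ a limit point of $\tau_\varepsilon$ as $\varepsilon\to0$. ∎

By the lemma, $\beta_n$ can be computed over rank tests. Passing to subsequences, assume that $\sum_s\mathcal I_{m_s}/(2n)\to\sigma^2$. Work under the null point at which both precision matrices equal $\Omega$.

For a source of size $m$ and $t=\pm1/(2\sqrt n)$, let $L$ be the latent likelihood ratio of $\Omega-t\Delta$ against $\Omega$. The eigenvalues $\mu_j$ of $t\Sigma^{1/2}\Delta\Sigma^{1/2}$ satisfy $\sum_j\mu_j^2\le C/n$, and
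$$\mathbb EL^2=\prod_j\Big\{\frac{(1-\mu_j)^2}{1-2\mu_j}\Big\}^{m/2},\quad\mathbb E(L\,tS_\Delta)=\frac m2\sum_j\frac{\mu_j^2}{1-\mu_j},\quad\mathbb E(tS_\Delta)^2=\frac m2\sum_j\mu_j^2.$$
The rank likelihood ratio is $\Pi L$, and $\Pi$ contracts every $L^q$ norm. Hence
$$\|\Pi L-1-t\Pi S\|_2^2\le C\Big(\frac m{n^{3/2}}+\frac{m^2}{n^2}\Big),\qquad\mathbb E(t\Pi S)^4\le\frac{Cm^2}{n^2}.$$
Both bounds sum to $o(1)$ over the sources, and the remainders are independent and centred.

Let $D_s$ be the value of $\Pi S$ on source $s$ of the second class, whose alternative precision matrix is $\Omega-\Delta/(2\sqrt n)$, minus its value on source $s$ of the first. Put $W=\sum_sD_s/(2\sqrt n)$. Expanding the logarithm shows that the log likelihood ratio of all the ranks is $W-\sigma^2/2+o_P(1)$. Lyapunov's theorem gives $W\Rightarrow N(0,\sigma^2)$. By the Neyman–Pearson lemma,
$$\limsup\beta_n\le\Phi(\Phi^{-1}(\alpha)+\sigma).$$

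If $\sigma=0$, the constant test attains this bound. If $\sigma>0$, reject for large $W$, calibrating by independent sign changes of the $D_s$ and randomizing at ties. Under every null distribution the $D_s$ are independent and symmetric, so the level is exactly $\alpha$. At the chosen null point, the fourth-moment bound gives $\sum_sD_s^2/(4n)\to\sigma^2$ and $\max_s|D_s|/\sqrt n\to0$ in probability. The critical value therefore converges to $\sigma\Phi^{-1}(1-\alpha)$, and by contiguity it does so under the alternative as well. Le Cam's third lemma gives $W\Rightarrow N(\sigma^2,\sigma^2)$ under the alternative. The power thus tends to $\Phi(\Phi^{-1}(\alpha)+\sigma)$. ∎
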